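\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp thresholds for sparse inhomogeneous matrices]{Sharp thresholds for the largest singular value of sparse inhomogeneous matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han determined both large deviation tails of the largest singular value of a directed Erd\H os--R\'enyi network with constant average degree and Weibull weights of shape $\alpha$. We find how far these results extend to arbitrary edge probabilities $p_{ij}$, assuming bounded expected degrees and order $n$ expected edges. For $\alpha\le2$ they need no further condition. For $\alpha>2$ they hold when $\max p_{ij}=O(1/\log n)$, and diluted band matrices show that the power of the logarithm cannot be lowered. Below this threshold cliques can overtake stars and increase the typical norm, by a factor as large as $2^{1/2-1/\alpha}$ but no larger. For undirected networks the critical power is $2^{\alpha/(\alpha-2)}$ instead of $1$, so the two models, which agree in the Erd\H os--R\'enyi case, separate at polylogarithmic bandwidth. For undirected networks with $\alpha\le2$, Han's rates hold for all such $(p_{ij})$ if and only if $\alpha\le\log_23$. For $\log_23<\alpha\le2$, the condition $\max p_{ij}=O(n^{-\tau})$ guarantees the Erd\H os--R\'enyi law of large numbers exactly when $\tau\ge1-3\cdot2^{-\alpha}$.
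\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}

The norm of a random network with bounded average degree is produced by a rare local structure: a heavy edge, a star or a clique. For undirected Erd\H os--R\'enyi networks with weight tails $e^{-t^\alpha}$, Ganguly, Hiesmayr and Nam \cite{GHN} showed that stars govern both tails when $\alpha>2$, while cliques enter the upper tail formula when $1<\alpha<2$. Han \cite{Han} treated directed networks. There, splitting each vertex in two destroys all triangles, and only heavy edges ($\alpha\le2$) and stars ($\alpha>2$) remain. In particular the directed and undirected answers coincide for $\alpha>2$.

Vertex splitting is deterministic and works whatever the edge probabilities are. It is therefore natural to ask whether Han's theorems need only bounded expected degrees. We show that this is true for heavy tails and false for light tails. Cliques return to the directed problem for $\alpha>2$, where they played no part in either paper. We compute the largest effect they can have and the threshold at which it disappears, for both directed and undirected networks.

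\begin{definition}
A \emph{profile} is a sequence of matrices $(p_{ij})\in[0,1]^{n\times n}$ whose row and column sums are at most a constant $d$, and for which $\liminf_n n^{-1}\sum_{i,j}p_{ij}>0$. We write $p_*=\max p_{ij}$. For integers $W=W_n\le n$ tending to infinity, the \emph{band of width $W$} is the profile
\[
p_{ij}=\frac d{2W}\,\mathbf 1\{0<|i-j|<W\}.
\]
\end{definition}

Let $Y$ be a real Weibull variable of shape $\alpha\in(0,\infty)$, meaning that
\[
C_1e^{-t^\alpha}\le\PP(|Y|\ge t)\le C_2e^{-t^\alpha}\qquad(t\ge1)
\]
for some $C_1,C_2>0$. We do not assume that $Y$ is centered. The value $\alpha=\infty$ stands for the unweighted case $Y\equiv1$. The \emph{directed network} is the matrix $Z_{ij}=X_{ij}Y_{ij}$, where the variables $X_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ and $Y_{ij}\sim Y$ are all independent. For the \emph{undirected network}, the profile is symmetric with zero diagonal, the entries above the diagonal are as before, and $Z_{ji}=Z_{ij}$. Put
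\[
\kappa=1\ \text{ for directed networks},\qquad \kappa=2\ \text{ for undirected networks}.
\]
The typical operator norm in the Erd\H os--R\'enyi case is
\[
\lambda=\begin{cases}(\log n)^{1/\alpha},&0<\alpha\le2,\\[1mm]
\Big(\gamma^\gamma(1-\gamma)^{1-\gamma}\dfrac{\log n}{(\log\log n)^\gamma}\Big)^{1/2},&2<\alpha\le\infty,\quad \gamma:=1-\dfrac2\alpha,\end{cases}
\]
with $0^0=1$. These are the quantities $\lambda_\alpha^{\rm heavy}$ and $\lambda_\alpha^{\rm light}$ of \cite{GHN,Han}. We describe both tails at once through
\[
H(x)=-\log\PP(\|Z\|\le x\lambda),\qquad x>0.
\]
We say that $Z$ \emph{has rate} $I$ if $H(x)=n^{1-I(x)+o(1)}$ for every fixed $x>0$. If $I$ is continuous and strictly increasing and $I(x_0)=1$, this gives $\|Z\|/\lambda\to x_0$ in probability, together with
\begin{align*}
\PP(\|Z\|\ge x\lambda)&=n^{1-I(x)+o(1)}&&(x>x_0),\\
\PP(\|Z\|\le x\lambda)&=\exp\big(-n^{1-I(x)+o(1)}\big)&&(x<x_0).
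\end{align*}
The four main theorems of \cite{Han} say that the directed network with $p_{ij}=d/n$ has rate $x^{\alpha\wedge2}$.

\subsubsection{Light-tailed case, $\alpha>2$}
For $\theta\in[\frac12,\infty)$ define
\[
\rho(\theta)=\min\{1,\theta^\gamma/\kappa\}.
\]

\begin{theorem}\label{light}
Let $2<\alpha\le\infty$, $\theta\ge\frac12$ and $x>0$. The network may be directed or undirected.
\begin{enumerate}
\item[(a)] The band of width $W=(\log n)^{\theta+o(1)}$, with $W\ge\sqrt{\log n}$, has rate $\rho(\theta)x^2$. In particular
\[
\|Z\|/\lambda\longrightarrow\max\big\{1,\sqrt\kappa\,\theta^{\frac1\alpha-\frac12}\big\}\quad\text{in probability.}
\]
\item[(b)] Every profile with $p_*\le(\log n)^{-\theta+o(1)}$ satisfies $H(x)\le n^{1-\rho(\theta)x^2+o(1)}$. For $\theta=\frac12$ this holds with no assumption on $p_*$.
\item[(c)] Every profile with $p_*=O(1/\log n)$ satisfies $H(x)\ge n^{1-x^2+o(1)}$.
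\end{enumerate}
\end{theorem}

Thus bands are extremal for both tails. Note that $\rho(\theta)=1$ exactly when $\theta\ge\kappa^{1/\gamma}$. Using (b) and (c) from that value on, and (a) with $W=\lceil(\log n)^{\theta\vee1/2}\rceil$ below it, we obtain the threshold.

\begin{corollary}\label{lightcor}
Let $2<\alpha\le\infty$. Put $\theta_c=1$ for directed networks and $\theta_c=2^{\alpha/(\alpha-2)}$ for undirected ones, the latter being $2$ when $\alpha=\infty$.
\begin{enumerate}
\item[(a)] Every profile with $p_*=O((\log n)^{-\theta_c})$ has rate $x^2$.
\item[(b)] For each $\theta<\theta_c$ there is a profile with $p_*=O((\log n)^{-\theta})$ for which $\|Z\|/\lambda$ converges in probability to a constant larger than $1$.
\item[(c)] For every profile, $\|Z\|\le(\sqrt\kappa\,2^{\frac12-\frac1\alpha}+o(1))\lambda$ with probability tending to one. The band of width $\lceil\sqrt{\log n}\rceil$ attains this constant.
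\end{enumerate}
\end{corollary}

For example, when $\alpha=3$ the directed band has the Erd\H os--R\'enyi rate from width $\log n$ on, while the undirected band reaches it only at width $(\log n)^8$. For unweighted graphs, the asymptotics $\|Z\|\sim\sqrt{\log n/\log\log n}$ of Krivelevich and Sudakov \cite{KS} hold for every profile with $p_*=O((\log n)^{-2})$. The exponent $2$ is optimal, and the largest constant over all profiles is $2$.

\subsubsection{Heavy-tailed case, $0<\alpha\le2$}
For integers $k\ge2$ and $\tau\in[0,1]$ define
\[
c_k=\binom k2(k-1)^{-\alpha},\qquad I_\tau(x)=\inf_{k\ge2}\Big\{\tau\binom{k-1}2+c_kx^\alpha\Big\}.
\]
The function $I_\tau$ is concave in $x^\alpha$, hence continuous on $(0,\infty)$. It is strictly increasing because $c_k\ge\frac12$.

\begin{theorem}\label{heavy}
Let $0<\alpha\le2$ and $\tau\in[0,1]$.
\begin{enumerate}
\item[(a)] The directed network has rate $x^\alpha$ for every profile.
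\item[(b)] The undirected band of width $W=n^{\tau+o(1)}$ has rate $I_\tau$.
\item[(c)] Every undirected profile with $p_*\le n^{-\tau+o(1)}$ satisfies, for $x>0$,
\[
n^{1-x^\alpha+o(1)}\le H(x)\le n^{1-I_\tau(x)+o(1)}.
\]
\item[(d)] $I_\tau(x)=x^\alpha$ if $(1-3\cdot2^{-\alpha})x^\alpha\le\tau$, and $I_\tau(x)<x^\alpha$ otherwise.
\end{enumerate}
\end{theorem}

Taking first $\tau=0$ and then $x=1$ in (d) gives the heavy-tailed thresholds.

\begin{corollary}
Consider undirected networks. If $\alpha\le\log_23$, every profile has rate $x^\alpha$. If $\log_23<\alpha\le2$ and $\tau\in[0,1]$, then $\|Z\|/\lambda\to1$ in probability for every profile with $p_*=O(n^{-\tau})$ if and only if $\tau\ge1-3\cdot2^{-\alpha}$.
\end{corollary}

The table lists the condition on $p_*$ that guarantees $\|Z\|/\lambda\to1$. Each exponent in it is optimal.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
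&$\alpha\le\log_23$&$\log_23<\alpha\le2$&$\alpha>2$\\\hline
directed&none&none&$O((\log n)^{-1})$\\
undirected&none&$O(n^{-(1-3\cdot2^{-\alpha})})$&$O((\log n)^{-2^{\alpha/(\alpha-2)}})$
\end{tabular}
\end{center}

\begin{remark}
The undirected band of width $n$ is an Erd\H os--R\'enyi network, so $I_1(1+\delta)-1$ is an explicit form of the upper tail exponent in \cite[Theorem 1.4]{GHN}. That formula contains a maximum over the simplex which is left unevaluated in \cite[Remark 1.5]{GHN}. The same maximum was computed by Xu and Xu \cite{XX} in work on frame potentials, where the number $\log_23$ also appears, and we use their result. It is stated in \cite[Section 1.1]{Han} that, for heavy tails, the directed and undirected upper tails agree only for $\alpha\le1$. By (d), they agree for all $\delta$ precisely when $\alpha\le\log_23$.
\end{remark}

\subsection{Extension to dependent opposite edges}

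The argument of \cite{Han} also uses the independence of $Z_{ij}$ and $Z_{ji}$. Our bounds show exactly when that assumption can be dropped.

\begin{theorem}\label{dependent}
Let $0<\alpha<\infty$. Suppose that $Z$ has zero diagonal, that the pairs $(Z_{ij},Z_{ji})$, $i<j$, are independent, and that each off-diagonal entry has the law of $XY$, with $X\sim\mathrm{Bernoulli}(d/n)$ independent of $Y$. The coupling within each pair is arbitrary. Then
\[
H(x)=n^{1-x^{\alpha\wedge2}+o(1)}
\]
whenever $\alpha>2$ or $(1-3\cdot2^{-\alpha})x^\alpha\le1$, and in particular whenever $x\le2$. For every other pair $(\alpha,x)$ the conclusion fails for the coupling $Z_{ij}=Z_{ji}$.
\end{theorem}

\subsection{Related results}

\subsubsection{Homogeneous networks}
The typical largest eigenvalue of a sparse Erd\H os--R\'enyi graph was found in \cite{KS}, and its large deviations in \cite{BBG}. Gaussian weights were treated by Ganguly and Nam \cite{GN}, who discovered the role of cliques, and Weibull weights in \cite{GHN,Han}. Lee and Nam \cite{LN} studied weighted random regular graphs of fixed degree. Our proofs do not use the probabilistic results of these papers.

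\subsubsection{Inhomogeneous matrices}
The closest result we know for general profiles is due to Benaych-Georges, Bordenave and Knowles \cite{BBK}, for unweighted graphs. They allow growing degrees and locate many eigenvalues, which we do not. Their estimate carries an error $C\sqrt{np_*}$, so at bounded degree it identifies the leading constant when $np_*=o(\log n/\log\log n)$. For the norm, Corollary \ref{lightcor} relaxes this to $p_*=O((\log n)^{-2})$. Random subgraphs of the hypercube were analysed by Soshnikov and Sudakov \cite{SS}.

For general estimates on matrices with independent entries, see \cite{BvH,LvHY} and the recent preprint \cite{TS}. In our regime such estimates concern the order of the norm, whereas the transitions found here occur in its leading constant. Seginer \cite{Seg} already observed that diagonal blocks of size $\sqrt{\log n}$ can make the norm exceed all row norms. Our light-tailed examples use a diluted form of this mechanism.

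\subsection{Notations}
We write $L=\log n$ and $\ell=\log\log n$, and $n$ is always large. Constants and $o(1)$ terms may depend on $x$, the law of $Y$ and the profile. A graph $F$ is identified with its edge set, so $|F|$ is its number of edges. The submatrix of $A$ with rows in $S$ and columns in $T$ is $A_{S\times T}$. We often use that the norm of a nonnegative matrix is increasing in its entries.

\subsection{Organization}
Section 2 explains the argument, and Section 3 collects the structural lemmas. Theorem \ref{light} is proved in Section 4, and Theorems \ref{heavy} and \ref{dependent} in Section 5. Two tail estimates are deferred to Section 6.

\section{Overview of proof}

\subsection{Light-tailed weights}
A structure with norm of order $\lambda$ has about $L/\ell$ edges. In a star of that size each edge costs a factor $L^{-1+o(1)}$ in probability. In a clique inside a band of width $L^\theta$ each edge costs $L^{-\theta+o(1)}$, but contributes $\kappa$ times as much to the squared norm. After optimizing the weights, a price of $L^{-a}$ per edge enters the rate as $a^\gamma$. This gives the two terms of $\rho(\theta)$. Vertex splitting does not remove the second term, because it turns a large directed clique into a triangle-free graph with the same number of edges and the same norm.

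The main task is to show that no other structure, in any profile, does better. The proofs in \cite{GHN,Han} use that the relevant subgraphs are trees up to a bounded number of edges, and this now fails. Instead we show that the norm is nearly attained on a rectangle $S\times T$ of area $O(L/\ell)$. A thin rectangle costs at least as much as a star. A thick one has $o(L/\ell)$ vertices, and costs at least as much as a clique. Finally we delete a negligible set of very unlikely edges, which leaves only $n^{1+o(1)}$ possible positions for the rectangle.

\subsection{Heavy-tailed weights}
As in \cite{GN,GHN}, we discard small weights to get a subcritical graph, and bound the norm of a component by the $\ell^\alpha$ norm of its weights. Truncation at a large constant is enough, and we then sum directly over connected graphs. A clique on $k$ vertices has $\binom{k-1}2$ edges outside a spanning tree, and each costs a factor of order $p_*$.

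\section{Properties of sparse weighted graphs}

\subsection{A common setting}\label{setting}
All upper bounds are proved in the following setting. Let $|V|\le2n$. To each pair $e$ of distinct vertices of $V$ attach a random variable $w_e\ge0$ and a number $q_e\ge0$. The $w_e$ are independent, and for a constant $D\ge1$,
\begin{equation}\label{hyp}
\sum_{e\ni v}q_e\le D\quad(v\in V),\qquad\PP(w_e>t)\le q_ee^{-t^\alpha}\quad(t\ge0).
\end{equation}
For $\alpha=\infty$ the second condition is replaced by $w_e\in\{0,1\}$ and $\PP(w_e=1)\le q_e$, and the $\alpha$-th power of a weight is read as $0$.

Let $w$ be the symmetric matrix of weights and $G=\{e:w_e>0\}$. For a set $F$ of pairs, $w_F$ is the matrix that keeps only the weights in $F$, and $q(F)=\prod_{e\in F}q_e$. Put $q_*=\max q_e$ and $H_w(x)=-\log\PP(\|w\|\le x\lambda)$. The Frobenius bound gives
\begin{equation}\label{frob}
\|w_F\|^2\le\kappa\sum_{e\in F}w_e^2
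\end{equation}
with $\kappa=2$. It gives $\kappa=1$ in the \emph{bipartite case}, where all pairs with $q_e>0$ cross a fixed bipartition.

For an undirected network take $V=[n]$ and $w_{\{i,j\}}=|Z_{ij}|$. For a directed one we split vertices as in \cite{Han}: take $V=\{i_+,i_-:i\in[n]\}$ and $w_{\{i_+,j_-\}}=|Z_{ij}|$, with all other weights zero. This is a bipartite case. In both cases \eqref{hyp} holds with $q_e$ a constant multiple of the edge probability, and $\|Z\|\le\|w\|$. Hence $H\le H_w$.

\begin{lemma}\label{harris}
\begin{enumerate}
\item[(a)] If the events $E_i$ are independent and each implies $\|Z\|>x\lambda$, then $H(x)\ge\sum_i\PP(E_i)$.
\item[(b)] If $\{\|w\|>x\lambda\}$ is covered by finitely many events $E_i$, each increasing in $(w_e)$ and of probability at most $\frac12$, then $H_w(x)\le2\sum_i\PP(E_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $1-p\le e^{-p}$. For (b), Harris' inequality \cite{Har} says that decreasing events are positively correlated under a product measure. Thus $\PP(\bigcap E_i^c)\ge\prod(1-\PP(E_i))$, and $1-p\ge e^{-2p}$ for $p\le\frac12$.
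\end{proof}

\subsection{Structure of the underlying graph}

\begin{lemma}\label{count}
Let $D\ge1$, and let $(q_e)$ be any nonnegative numbers satisfying the first condition in \eqref{hyp}. For $k\ge0$, the sum of $q(F)$ over connected graphs $F$ with $k$ edges is at most $2n(4D)^k$.
\end{lemma}

\begin{proof}
Take a spanning tree of $F$. Attach each remaining edge to it as a pendant edge, by duplicating one endpoint. This exhibits $F$ as the image of a rooted plane tree with $k$ edges, under a map to $V$ that is bijective on edges. There are at most $4^k$ such trees. For each of them, summing over the maps one leaf at a time gives at most $|V|D^k$.
\end{proof}

Call a vertex a \emph{hub} if its degree in $G$ is at least $L^{1/4}$. Call a pair $e$ \emph{long} if $q_e<e^{-\ell^2}$, and \emph{short} otherwise.

\begin{lemma}\label{bad}
Let $K>0$. There are constants $M,b_0$ and an increasing event $\mathcal B$ with $\PP(\mathcal B)\le n^{-K}$ outside which the following hold, where $m=\lceil ML/\ell\rceil$ and $r=\lceil ML/\ell^2\rceil$.
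\begin{enumerate}
\item[(i)] The edges of $G$ that contain a hub form components with fewer than $m$ edges each.
\item[(ii)] If $\alpha<\infty$, every connected $F\subset G$ whose weights all exceed $b_0$ has $\sum_{e\in F}w_e^\alpha<ML$.
\item[(iii)] If $F\subset G$ is connected, $|F|\le m$, and $\mathcal T$ is any spanning tree of $F$, then $F\setminus\mathcal T$ has fewer than $r$ long edges.
\end{enumerate}
\end{lemma}

\begin{proof}
The failure of each property is an increasing event. We bound the three probabilities and then take $M$ large.

(i) Suppose that a component has at least $m$ edges. Each of its edges contains a hub, so its hubs can be listed with each one after the first within distance two of an earlier one. Take the shortest initial segment of the list that touches at least $m$ edges, and let $j$ be its length. Then $(j-1)L^{1/4}\le2m$. The segment therefore lies in a tree $\mathcal T\subset G$ with $k\le2(j-1)\le4mL^{-1/4}$ edges, and at least $s=\lceil m/2\rceil$ edges of $G\setminus\mathcal T$ touch a vertex of $\mathcal T$. For a given $\mathcal T$ this has probability at most
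\[
q(\mathcal T)\frac{((k+1)D)^s}{s!}\le q(\mathcal T)\big(10eDL^{-1/4}\big)^{m/2}=q(\mathcal T)\,n^{-M/8+o(1)}.
\]
By Lemma \ref{count}, the sum over $\mathcal T$ is at most $n^{1-M/8+o(1)}$.

(ii) Take $b_0$ from Lemma \ref{largeedges} with $\eps=\frac12$. By that lemma and Lemma \ref{count}, the failure probability is at most $2n\sum_{k\ge1}2^{-k}n^{-M/2}=2n^{1-M/2}$.

(iii) A tree with at most $m$ edges has at most $m^2$ pairs of vertices. So the failure probability is at most
\[
\sum_{k\le m}2n(4D)^k\big(m^2e^{-\ell^2}\big)^r=n^{1-M+o(1)}.\qedhere
\]
\end{proof}

\subsection{Reduction to a rectangle}
The next lemma is deterministic. Its proof combines the light and heavy pairs of Kahn and Szemer\'edi \cite{FKS} with a shifted partition of the kind used in \cite{HM}.

\begin{lemma}\label{rect}
Let $A$ have entries in $[0,h]$, at most $N$ of them nonzero, and let $0<\delta<1$. There are sets $S,T$ of rows and columns with
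\[
|S||T|\le\delta^{-2/\delta}N,\qquad\|A_{S\times T}\|\ge\|A\|-3\delta h\sqrt N.
\]
\end{lemma}

\begin{proof}
Choose nonnegative unit vectors $u,v$ with $\|A\|=\sum A_{ij}u_iv_j$. The terms with $u_iv_j<\delta/\sqrt N$ contribute at most $\delta h\sqrt N$. A term with $u_iv_j>1/(\delta\sqrt N)$ is at most $\delta h\sqrt N\,u_i^2v_j^2$, so these terms also contribute at most $\delta h\sqrt N$.

For nonzero coordinates put $a_i=\log(1/u_i)$ and $b_j=\log(\sqrt Nv_j)$. Every remaining term has $|a_i-b_j|\le g:=\log(1/\delta)$. Cut $\mathbb R$ into intervals of length $g/\delta$ with a uniformly random shift. For a remaining term, $a_i$ and $b_j$ are separated with probability at most $\delta$. So for some shift, the remaining terms that are separated contribute at most $\delta\|A\|\le\delta h\sqrt N$. For each interval $J$ of this partition, let $S_J=\{i:a_i\in J\}$ and $T_J=\{j:b_j\in J\}$. By Cauchy--Schwarz,
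\[
\|A\|-3\delta h\sqrt N\le\sum_J\|A_{S_J\times T_J}\|\,\|u_{S_J}\|\,\|v_{T_J}\|\le\max_J\|A_{S_J\times T_J}\|.
\]
If $J=[s,s+g/\delta)$, then $u_i>e^{-s-g/\delta}$ on $S_J$ and $v_j\ge e^s/\sqrt N$ on $T_J$. Hence $|S_J|\le e^{2s+2g/\delta}$ and $|T_J|\le Ne^{-2s}$.
\end{proof}

\section{Light-tailed weights}

Let $2<\alpha\le\infty$. Since $\alpha(1-\gamma)=2$ for finite $\alpha$, the weighted AM--GM inequality gives, for $a,t>0$,
\begin{equation}\label{amgm}
a\ell+t^\alpha\ge\Big(\frac{a\ell}\gamma\Big)^\gamma\Big(\frac{t^\alpha}{1-\gamma}\Big)^{1-\gamma}=a^\gamma L\,\frac{t^2}{\lambda^2}.
\end{equation}
Equality holds at $t_a=(a\ell(1-\gamma)/\gamma)^{1/\alpha}$. For $\alpha=\infty$ we need only $t=t_a=1$. The two ends of \eqref{amgm} are then equal by our convention, and we take $C_1=1$. In all cases $\lambda^2/t_a^2$ is of order $L/\ell$.

\subsection{Lower bounds}

\subsubsection{Stars: proof of Theorem \ref{light}(c)}
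It is enough to treat directed networks. Indeed, in the undirected case some $U\subset[n]$ satisfies $\sum_{i\in U,j\notin U}p_{ij}\ge\frac14\sum_{i,j}p_{ij}$, since a uniformly random set does so on average. The block $Z_{U\times U^c}$, padded with zeros, is then a directed network whose norm is at most $\|Z\|$.

By the definition of a profile, for some $c>0$ at least $cn$ rows have $\sum_jp_{ij}\ge c$. Let $k=\lfloor x^2\lambda^2/t_1^2\rfloor+1$. As $k=O(L/\ell)$ and $p_*=O(1/L)$, we have $p_*\le c/(2k)$. In each of these rows we can therefore choose greedily $k$ disjoint groups of positions, each with total probability in $[c/(2k),c/k]$. A given group contains an entry of modulus at least $t_1$ with probability at least
\[
1-\exp\Big(-\frac{cC_1}{2k}e^{-t_1^\alpha}\Big)\ge e^{-\ell-t_1^\alpha}.
\]
If all $k$ groups do, the row has norm larger than $x\lambda$. By the equality in \eqref{amgm}, this happens with probability at least $\exp(-kLt_1^2/\lambda^2)=n^{-x^2+o(1)}$. Lemma \ref{harris}(a), applied to the rows, finishes the proof. \qed

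\subsubsection{Cliques}
Consider the band in Theorem \ref{light}(a), and let $k=\lfloor x\lambda/t_\theta\rfloor+1$. This is of order $\sqrt{L/\ell}$, so $k<W$. Choose a sign $\sigma$ with $\PP(\sigma Y\ge t_\theta)\ge\frac12C_1e^{-t_\theta^\alpha}$.

Take an interval of $k+1$ consecutive vertices. If $\sigma Z_{ij}\ge t_\theta$ for all distinct $i,j$ in it, then testing on its indicator vector gives $\|Z\|\ge kt_\theta>x\lambda$. This event involves
\[
N=\frac{k(k+1)}\kappa=(1+o(1))\frac{x^2\lambda^2}{\kappa t_\theta^2}
\]
independent entries. Its probability is at least
\[
\exp\big(-N(\theta\ell+t_\theta^\alpha+o(\ell))\big)=n^{-\theta^\gamma x^2/\kappa+o(1)}.
\]
There are $n^{1-o(1)}$ disjoint intervals, so Lemma \ref{harris}(a) gives
\begin{equation}\label{cliquelower}
H(x)\ge n^{1-\theta^\gamma x^2/\kappa+o(1)}.
\end{equation}

\subsection{Upper bound}
We work in the setting of Section \ref{setting}. Let $\Gamma$ be the deterministic graph joining two vertices when they are connected by a path of one or two short pairs. A \emph{cluster} is a nonempty set of at most $L/\ell^3$ vertices that induces a connected subgraph of $\Gamma$. We call a rectangle $S\times T$
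\begin{itemize}
\item \emph{thin} if $S$ is a cluster, $|S|\le\ell^3$ and $T=V\setminus S$;
\item \emph{thick} if $S\cup T$ is a cluster and $|S||T|\le L$.
\end{itemize}
Let $\mathcal R$ be the family of all thin and thick rectangles.

Each vertex lies in at most $De^{\ell^2}$ short pairs, so $\Gamma$ has maximum degree at most $\Delta=2D^2e^{2\ell^2}$. Apply Lemma \ref{count} to the indicator of $\Gamma$, with $\Delta$ in place of $D$. The number of clusters is then at most $2n\sum_{k\le L/\ell^3}(4\Delta)^k=ne^{O(L/\ell)}$. A cluster $U$ gives at most $3^{|U|}+1$ rectangles. Hence
\begin{equation}\label{entropy}
|\mathcal R|\le n^{1+o(1)}.
\end{equation}

\begin{proposition}\label{structure}
Fix $K,\eps>0$, and let $\mathcal B$ be as in Lemma \ref{bad}. For large $n$, outside $\mathcal B$,
\[
\|w\|\le\max_{S\times T\in\mathcal R}\|w_{S\times T}\|+\eps\lambda.
\]
\end{proposition}

\begin{proof}
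\emph{Step 1: a small connected graph.} If $\alpha=\infty$, let $h=1$. Otherwise let $h=R\ell^{1/\alpha}$ for a large constant $R$. By Lemma \ref{bad}(ii), each component of $\{e:w_e>h\}$ satisfies
\[
\sum w_e^2\le h^{2-\alpha}ML=R^{2-\alpha}ML\ell^{-\gamma}.
\]
By \eqref{frob}, we can fix $R$ so that the edges of weight above $h$ have norm at most $\eps\lambda/4$. Note that $h\sqrt m=O(\lambda)$.

Among the other edges, those containing no hub have norm at most $hL^{1/4}=o(\lambda)$, by the row sum bound. By Lemma \ref{bad}(i), the rest form components with fewer than $m$ edges. If there are none, we are done. Otherwise let $F$ be a component of largest norm and put $A=w_F$. Then $\|w\|\le\|A\|+\eps\lambda/4+o(\lambda)$.

\emph{Step 2: a rectangle.} Apply Lemma \ref{rect} with $N=2m$ and a small constant $\delta$. We get sets $S,T$ of vertices of $F$ with
\[
|S||T|=O(L/\ell),\qquad\|A\|\le\|A_{S\times T}\|+\eps\lambda/4.
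\]
Since $A$ is symmetric, we may assume $|S|\le|T|$. It remains to pass to a member of $\mathcal R$ at a cost of $o(\lambda)$. We may delete $O(L/\ell^2)$ edges of $F$ in doing so, because this changes the norm of any submatrix by $O(h\sqrt L/\ell)=o(\lambda)$.

\emph{Step 3: the case $|S|>\ell^3$.} Here $U=S\cup T$ has $O(L/\ell^4)$ vertices. A spanning tree of $F$ has fewer than $|U|$ edges inside $U$. By Lemma \ref{bad}(iii), $F$ therefore has fewer than $|U|+r$ long edges inside $U$. Delete them. What remains of $A_{S\times T}$ is a direct sum of blocks indexed by the components $U'$ of $\Gamma[U]$. The block of $U'$ is entrywise at most $w_{(S\cap U')\times(T\cap U')}$, and this rectangle is thick.

\emph{Step 4: the case $|S|\le\ell^3$.} We have $\|A_{S\times T}\|\le\|A_{S\times S^c}\|+h\ell^3$. Long edges cannot all be deleted now, since they may form the dominant star.

Let $Q$ be the set of vertices outside $S$ that have a neighbour in $S$ in the graph $F$. For each $v\in Q$ mark one edge of $F$ from $v$ to $S$, choosing a short one if possible. The $|Q|$ marked edges form a forest. Extend it to a spanning tree of $F$. This tree has at most $|S|+|Q|$ edges inside $S\cup Q$, so it contains at most $|S|$ unmarked edges between $S$ and $Q$. By Lemma \ref{bad}(iii), at most $|S|+r$ edges of $F$ between $S$ and $Q$ are long and unmarked. Delete them.

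Now each $v\in Q$ has either a single edge to $S$, or only short edges to $S$. Thus two vertices of $S$ with a common neighbour in $Q$ are adjacent in $\Gamma$. It follows that what remains of $A_{S\times S^c}$ is a direct sum of blocks indexed by the components $S'$ of $\Gamma[S]$. The block of $S'$ has norm at most $\|w_{S'\times(V\setminus S')}\|$, and this rectangle is thin.
\end{proof}

\begin{proposition}\label{lightupper}
Let $\theta\ge\frac12$. If $\theta=\frac12$ or $q_*\le L^{-\theta+o(1)}$, then $H_w(x)\le n^{1-\rho(\theta)x^2+o(1)}$, where $\rho$ is defined with the constant $\kappa$ of \eqref{frob}.
\end{proposition}

\begin{proof}
Fix $K>0$ and $0<\eps<x$, and put $y=x-\eps$. For $S\times T\in\mathcal R$, let $E$ be the set of pairs $\{u,v\}$ with $u\in S$ and $v\in T$.

If the rectangle is thin, each pair of $E$ occurs in it once, so $\|w_{S\times T}\|^2\le\sum_Ew_e^2$. Also $\sum_Eq_e\le D\ell^3=L^{o(1)}$. Lemma \ref{squares} with $a=1$ gives
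\[
\PP(\|w_{S\times T}\|\ge y\lambda)\le n^{-y^2+o(1)}.
\]
If the rectangle is thick, $w_{S\times T}$ is a submatrix of $w_E$, so $\|w_{S\times T}\|^2\le\kappa\sum_Ew_e^2$. One of $S,T$ has at most $\sqrt L$ elements. Hence
\[
\sum_Eq_e\le\min\{D\sqrt L,\,Lq_*\}\le L^{1-\theta+o(1)}.
\]
Lemma \ref{squares} with $a=\theta$ gives
\[
\PP(\|w_{S\times T}\|\ge y\lambda)\le n^{-\theta^\gamma y^2/\kappa+o(1)}.
\]
Both bounds are uniform over $\mathcal R$ and tend to zero. By Proposition \ref{structure}, these increasing events and $\mathcal B$ cover $\{\|w\|>x\lambda\}$. Lemma \ref{harris}(b) and \eqref{entropy} yield
\[
H_w(x)\le2n^{-K}+n^{1-\rho(\theta)y^2+o(1)}.
\]
Take $K>x^2$ and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{light}(a) and (b)]
Proposition \ref{lightupper} gives (b), and with it the upper bound in (a). If $\theta^\gamma\le\kappa$, the lower bound in (a) is \eqref{cliquelower}. Otherwise $\theta>1$ and $\rho(\theta)=1$, and the lower bound follows from (c).
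\end{proof}

\begin{remark}
The norm is not monotone in the bandwidth. Suppose $W\le L^{1/2-c}$ for some $c>0$. In Step 1 above, the edges of weight at most $h$ then have norm at most $2Wh=o(\lambda)$, so $\|Z\|/\lambda\to0$ in probability. The limiting constant is thus zero for $\theta<\frac12$, is largest at $W=\lceil\sqrt L\rceil$, and decreases to $1$ at $\theta=\theta_c$.
\end{remark}

\section{Heavy-tailed weights}

In this section $0<\alpha\le2$, so $\lambda^\alpha=L$.

\subsection{Lower bounds}
Apply Lemma \ref{harris}(a) to the events $|Z_{ij}|>x\lambda$, taking $i<j$ in the undirected case. For every profile this gives
\begin{equation}\label{edgelower}
H(x)\ge n^{1-x^\alpha+o(1)}.
\end{equation}

Next consider the undirected band of width $W=n^{\tau+o(1)}$, and fix $k\ge3$. Put $t=x\lambda/(k-1)$, and choose a sign $\sigma$ with $\PP(\sigma Y>t)\ge\frac12C_1e^{-t^\alpha}$. On an interval of $W$ consecutive vertices, the pairs with $\sigma Z_{ij}>t$ form an Erd\H os--R\'enyi graph with edge probability
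\[
\pi=\frac d{2W}\PP(\sigma Y>t)\le\frac1W.
\]
Let $N$ count its cliques on $k$ vertices. If $N>0$, then $\|Z\|>(k-1)t=x\lambda$. Since $\binom k2-\binom i2\ge k-i$ for $0\le i\le k$,
\[
\EE N^2\le\EE N\sum_{i=0}^k\binom kiW^{k-i}\pi^{\binom k2-\binom i2}\le2^k\,\EE N.
\]
Hence $\PP(N>0)\ge(\EE N)^2/\EE N^2\ge2^{-k}\binom Wk\pi^{\binom k2}$. There are at least $n/(2W)$ disjoint intervals. So for some $c=c(k)>0$,
\begin{equation}\label{heavylower}
H(x)\ge c\,nW^{k-1-\binom k2}e^{-\binom k2t^\alpha}=n^{1-\tau\binom{k-1}2-c_kx^\alpha+o(1)}.
\end{equation}
The case $k=2$ of the last expression is \eqref{edgelower}. Therefore this band satisfies $H(x)\ge n^{1-I_\tau(x)+o(1)}$.

\subsection{Upper bound}
We use the following result of Xu and Xu \cite[Lemma 2.1]{XX}: for $s>1$ and $j\ge2$, the maximum of $\sum_{i\ne i'}z_i^sz_{i'}^s$ over probability vectors $z\in\mathbb R^j$ is attained at a vector that is uniform on its support. For $s=1$ the same is true by Cauchy--Schwarz. The next lemma combines this with the argument of \cite[Proposition 3.1]{GHN}, which follows Motzkin and Straus \cite{MS}.

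\begin{lemma}\label{motzkin}
For every nonempty $F\subset G$ there is $k\ge2$ such that $F$ contains a clique on $k$ vertices and $\sum_{e\in F}w_e^\alpha\ge c_k\|w_F\|^\alpha$.
\end{lemma}

\begin{proof}
If $\alpha\le1$, then $\|w_F\|\le\sum_Fw_e\le(\sum_Fw_e^\alpha)^{1/\alpha}$, and $k=2$ works. Let $\alpha>1$ and $\beta=\alpha/(\alpha-1)\ge2$. By H\"older's inequality,
\[
\|w_F\|=\max_{u\ge0,\ \|u\|=1}2\sum_{\{i,j\}\in F}w_{\{i,j\}}u_iu_j\le2\Big(\sum_Fw_e^\alpha\Big)^{1/\alpha}\Big(\max_z\sum_{\{i,j\}\in F}(z_iz_j)^{\beta/2}\Big)^{1/\beta},
\]
where $z$ ranges over probability vectors. Take a maximizer $z$ with minimal support. The last sum is convex along any segment that moves mass between two nonadjacent vertices, so the support is a clique of $F$. By the quoted result, the maximum is $\binom k2k^{-\beta}$ for some $k\ge2$ not exceeding the size of this clique. Raising to the power $\alpha$ gives the claim, because $(2/k)^\alpha\binom k2^{\alpha-1}=1/c_k$.
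\end{proof}

\begin{proposition}\label{heavyupper}
In the setting of Section \ref{setting}, if $q_*\le n^{-\tau+o(1)}$ then $H_w(x)\le n^{1-I_\tau(x)+o(1)}$. In the bipartite case $H_w(x)\le n^{1-x^\alpha+o(1)}$, with no assumption on $q_*$.
\end{proposition}

\begin{proof}
Fix $K>x^\alpha$ and $0<\eps<1$. Take $\mathcal B$ from Lemma \ref{bad} and $b$ from Lemma \ref{largeedges}. Outside $\mathcal B$, Lemma \ref{bad}(i) shows that the edges of weight at most $b$ have norm at most $b(L^{1/4}+\sqrt{2m})$. This is $o(\lambda)$, since $\lambda\ge\sqrt L$. So if $\|w\|>x\lambda$, some connected $F$ has all its weights above $b$ and $\|w_F\|^\alpha\ge(1-\eps)x^\alpha L$.

As $\inf_kc_k>0$, there is $k_0\ge2$ with $c_k\ge(1-\eps)c_{k_0}$ for all $k$. Apply Lemma \ref{motzkin}, and replace $k$ by $k\wedge k_0$. We find that $\{\|w\|>x\lambda\}$ is covered by $\mathcal B$ and the increasing events
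\[
E_{F,k}=\Big\{\min_{e\in F}w_e>b,\ \sum_{e\in F}w_e^\alpha\ge(1-\eps)^2c_kx^\alpha L\Big\}.
\]
Here $2\le k\le k_0$, and $F$ ranges over connected graphs containing a clique on $k$ vertices. By Lemma \ref{largeedges} and $q_e\le D$,
\[
\PP(E_{F,k})\le q(F)(8D)^{-|F|}n^{-(1-\eps)^3c_kx^\alpha}\le\tfrac12.
\]

Remove from the clique the $s=\binom{k-1}2$ edges that avoid one chosen vertex of it. This leaves $F$ connected, with the same vertex set. By Lemma \ref{count}, the sum of $q(F)$ over the graphs in question with $j$ edges is therefore at most $2n(4D)^j(j^2q_*)^s$. Since $\sum_j2^{-j}j^{2s}<\infty$, Lemma \ref{harris}(b) gives
\[
H_w(x)\le2n^{-K}+C\sum_{k=2}^{k_0}q_*^{\binom{k-1}2}n^{1-(1-\eps)^3c_kx^\alpha}\le2n^{-K}+n^{1-(1-\eps)^3I_\tau(x)+o(1)}.
\]
In the bipartite case $q(F)=0$ whenever $F$ contains a triangle, so only the term $k=2$ occurs. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
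Parts (a), (b) and (c) follow from \eqref{edgelower}, \eqref{heavylower} and Proposition \ref{heavyupper}. For (d), note that $c_2=1$ and $c_3=3\cdot2^{-\alpha}$, and that
\[
c_k=\tfrac12\big((k-1)^{2-\alpha}+(k-1)^{1-\alpha}\big)
\]
is a convex function of $\log(k-1)$. Hence $1-c_k\le(1-c_3)\log_2(k-1)$ for $k\ge3$. If $(1-c_3)x^\alpha\le\tau$, then
\[
(1-c_k)x^\alpha\le\tau\log_2(k-1)\le\tau\binom{k-1}2,
\]
so the infimum defining $I_\tau(x)$ is attained at $k=2$. Otherwise the term $k=3$ is smaller than $x^\alpha$.
\end{proof}

\subsection{Dependent opposite edges}

\begin{proof}[Proof of Theorem \ref{dependent}]
The block $\{i\le n/2<j\}$ of $Z$ has independent entries. Padded with zeros, it is a directed network with $p_*=d/n$. So Theorem \ref{light}(c) and \eqref{edgelower} give $H(x)\ge n^{1-x^{\alpha\wedge2}+o(1)}$.

For the upper bound put $w_{\{i,j\}}=|Z_{ij}|\vee|Z_{ji}|$. These variables are independent and satisfy \eqref{hyp} with $q_e=O(1/n)$, and $\|Z\|\le\|w\|$. If $\alpha>2$, apply Proposition \ref{lightupper} with $\kappa=2$ and $\theta=2^{1/\gamma}$. If $\alpha\le2$, apply Proposition \ref{heavyupper} and Theorem \ref{heavy}(d) with $\tau=1$. The condition on $x$ then holds for all $x\le2$, because $2^\alpha-3\le1$.

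Finally, the coupling $Z_{ij}=Z_{ji}$ gives the undirected band of width $n$, with $2d$ in place of $d$. Its rate is $I_1$, and $I_1(x)<x^\alpha$ in all the excluded cases.
\end{proof}

\section{Appendix}

Both estimates below are in the setting of Section \ref{setting}. For $0<\eps<1$, integrating the tail bound in \eqref{hyp} gives
\begin{equation}\label{moment}
\EE\big[e^{(1-\eps)w_e^\alpha};\,w_e>0\big]\le q_e+\int_0^\infty(1-\eps)e^{(1-\eps)u}q_ee^{-u}\,du=\frac{q_e}\eps.
\end{equation}
For $\alpha=\infty$ the resulting inequality is immediate.

\begin{lemma}\label{largeedges}
Let $\alpha<\infty$ and $0<\eps<1$. There is a constant $b$ such that, for every set $F$ of pairs and every $s\ge0$,
\[
\PP\Big(\min_{e\in F}w_e>b,\ \sum_{e\in F}w_e^\alpha\ge s\Big)\le q(F)(8D)^{-|F|}e^{-(1-\eps)s}.
\]
\end{lemma}

\begin{proof}
By \eqref{moment} with $\eps/2$, we have $\EE[e^{(1-\eps)w_e^\alpha};w_e>b]\le2\eps^{-1}e^{-\eps b^\alpha/2}q_e$. This is at most $q_e/(8D)$ for large $b$. Multiply over $e\in F$ and use Markov's inequality.
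\end{proof}

\begin{lemma}\label{squares}
Let $2<\alpha\le\infty$, let $a,z>0$ be fixed, and let $\mu_n\le L^{1-a+o(1)}$. Uniformly over deterministic sets $E$ of pairs with $\sum_Eq_e\le\mu_n$,
\[
\PP\Big(\sum_{e\in E}w_e^2\ge z\lambda^2\Big)\le n^{-a^\gamma z+o(1)}.
\]
\end{lemma}

\begin{proof}
Fix $0<\eps<1$. By \eqref{amgm} on the event $\{w_e>0\}$, and by \eqref{moment},
\[
\EE\exp\big((1-\eps)a^\gamma Lw_e^2/\lambda^2\big)\le1+\eps^{-1}L^{(1-\eps)a}q_e.
\]
The product over $e\in E$ is at most $\exp(L^{1-\eps a+o(1)})=n^{o(1)}$. Apply Markov's inequality and let $\eps\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BvH} A. S. Bandeira and R. van Handel, \emph{Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab. 44 (2016).
\bibitem{BBK} F. Benaych-Georges, C. Bordenave and A. Knowles, \emph{Largest eigenvalues of sparse inhomogeneous Erd\H os--R\'enyi graphs}, Ann. Probab. 47 (2019).
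\bibitem{BBG} B. B. Bhattacharya, S. Bhattacharya and S. Ganguly, \emph{Spectral edge in sparse random graphs: upper and lower tail large deviations}, Ann. Probab. 49 (2021).
\bibitem{FKS} J. Friedman, J. Kahn and E. Szemer\'edi, \emph{On the second eigenvalue of random regular graphs}, Proc. 21st ACM STOC (1989).
\bibitem{GHN} S. Ganguly, E. Hiesmayr and K. Nam, \emph{Spectral large deviations of sparse random matrices}, arXiv:2206.06954.
\bibitem{GN} S. Ganguly and K. Nam, \emph{Large deviations for the largest eigenvalue of Gaussian networks with constant average degree}, arXiv:2102.08364.
\bibitem{Han} H. Han, \emph{Large deviations for the largest singular value of sparse non-Hermitian matrices}, arXiv:2406.09851.
\bibitem{Har} T. E. Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. 56 (1960).
\bibitem{HM} D. S. Hochbaum and W. Maass, \emph{Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM 32 (1985).
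\bibitem{KS} M. Krivelevich and B. Sudakov, \emph{The largest eigenvalue of sparse random graphs}, Combin. Probab. Comput. 12 (2003).
\bibitem{LvHY} R. Lata{\l}a, R. van Handel and P. Youssef, \emph{The dimension-free structure of nonhomogeneous random matrices}, Invent. Math. 214 (2018).
\bibitem{LN} J. Lee and K. Nam, \emph{Extremal spectral behavior of weighted random $d$-regular graphs}, arXiv:2306.03479.
\bibitem{MS} T. S. Motzkin and E. G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math. 17 (1965).
\bibitem{Seg} Y. Seginer, \emph{The expected norm of random matrices}, Combin. Probab. Comput. 9 (2000).
\bibitem{SS} A. Soshnikov and B. Sudakov, \emph{On the largest eigenvalue of a random subgraph of the hypercube}, Comm. Math. Phys. 239 (2003).
\bibitem{TS} \emph{Two-sided estimates for the spectral norm of matrices with independent entries}, preprint, arXiv:2612.28522.
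\bibitem{XX} Z. Xu and Z. Xu, \emph{The minimizers of the $p$-frame potential}, Appl. Comput. Harmon. Anal. 52 (2021); arXiv:1907.10861.
\end{thebibliography}

\end{document}
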